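\documentclass[a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\title{A Classification of Market Types for Strong Stability\\ under Regional Caps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Hospitals/Residents problem with regional caps, a strongly stable matching may fail to exist, and deciding its existence is NP-complete.
Hamada and Miyazaki found four restrictions under which one always exists.
We ask which features of a market guarantee existence.
Suppose that agents have types, that the preferences between types and the sets of types allowed to share a region are known, and that no region contains two hospitals of the same type.
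The numbers of agents, the preferences within a type and all caps are arbitrary.
We show that every such description falls into one of three classes, which can be recognized in polynomial time.
In the first, a strongly stable matching always exists and can be found in polynomial time, even if regions overlap.
This class covers all four restrictions above.
In the second, deciding existence is NP-complete, but existence is restored by changing each cap by less than the size of its region, and no change is needed if the regions are laminar.
In the third, the problem is NP-complete even for disjoint regions, and a cap may have to change by half the number of residents.
\end{abstract}

\section{Introduction}

In the \emph{Hospitals/Residents problem} (\textsc{HR}), residents and hospitals rank their acceptable partners, and each hospital has a capacity.
A stable matching exists whatever the lists and capacities are \cite{GS62}, so a clearinghouse can promise stability before it collects a single list.

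This promise is lost in \emph{HR with Regional Caps} (\textsc{HRRC}), where certain sets of hospitals, called \emph{regions}, may receive only a limited number of residents in total.
Kamada and Kojima \cite{KK15,KK17} call a matching \emph{strongly stable} if every blocking pair asks for a vacant position and cannot be satisfied without exceeding a regional cap.
They gave an instance with two residents and two hospitals that has no such matching.
Following \cite{HM21}, we call it $G_2$.
Aziz et al.~\cite{ABB21} showed that the existence problem is NP-complete.

Hamada and Miyazaki \cite{HM21} determined the complexity for all bounds on the lengths of lists and the sizes of regions.
Along the way they proved that existence is guaranteed in four situations.
In three of them, the residents' lists, the hospitals' lists, or the regions have size at most one.
In the fourth, all three have size at most two, the regions are disjoint, and the two hospitals of a region have at most one common applicant.
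All their hardness proofs use $G_2$.
This leaves two questions.
Do the four guarantees have a common reason, and how far does it extend?
Is $G_2$ the only kind of obstruction?

\subsection{Our Contributions}

We answer both questions by classifying markets according to their types.
A \emph{scheme} $S$ consists of preference lists and regions, without caps.
An instance is \emph{of type $S$} if its agents are copies of agents of $S$, its lists agree with those of $S$, and each of its regions consists of copies of distinct hospitals from one region of $S$.
Copies of the same agent may be ranked in any order, and caps are arbitrary.
Let \textsc{Strong-$S$-HRRC} be the existence problem for instances of type $S$, and let \textsc{Strong-$S$-HRRCDR} be its restriction to disjoint regions.

The classification is read off the \emph{preference digraph}, whose vertices are the acceptable pairs and whose arcs run down the lists.
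If a resident ranks $h$ above another hospital $h'$ of a common region, we call the corresponding arc a \emph{transfer}, and we call $h$ \emph{upper} and $h'$ \emph{lower}.
A scheme is \emph{sparse} if, for the transfers inside each strongly connected component, either no two upper hospitals share a region or no two lower hospitals do.
A region is \emph{cyclic} if the pairs at its hospitals contain a directed cycle.
Every scheme $S$ is in exactly one of the following cases.
\begin{itemize}
\item \emph{$S$ is sparse.}
Every instance of type $S$ has a strongly stable matching, and one can be found in polynomial time. (Theorem~\ref{thm:sparse})
\item \emph{$S$ is not sparse but has no cyclic region.}
\textsc{Strong-$S$-HRRC} is NP-complete, even for regions of size at most two. (Theorems~\ref{thm:no} and~\ref{thm:npc})
Every instance of type $S$ has a strongly stable matching after the cap of each region $E$ is changed by at most $|E|-1$. (Theorem~\ref{thm:near})
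If the regions of the instance are laminar, no change is needed and the matching can be found in polynomial time. (Theorem~\ref{thm:laminar})
\item \emph{$S$ has a cyclic region.}
For infinitely many $n$, some instance of type $S$ with $n$ residents needs a cap to be changed by at least $\lfloor n/2\rfloor$. (Theorem~\ref{thm:far})
\textsc{Strong-$S$-HRRCDR} is NP-complete. (Theorem~\ref{thm:npcdr})
\end{itemize}

The four situations of \cite{HM21} are all sparse, and no weaker guarantee of existence survives the copying of agents (Corollary~\ref{cor:max}).
For laminar regions, $G_2$ and its longer cyclic versions are the only obstructions, in the sense of Corollary~\ref{cor:laminar}.
Overlapping regions have an obstruction of another kind.
It arises when a part of the market that can be solved by residents' proposals meets a part that can be solved by hospitals' proposals (Lemma~\ref{lem:J}).
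We stress that our negative results concern types.
An individual instance that is not sparse may well have a strongly stable matching.

\subsection{Related Work}

Kamada and Kojima \cite{KK17} proved that distributional constraints admit a strongly stable matching for \emph{all} preferences only if they reduce to separate capacities of hospitals.
They also proved that a weakly stable matching always exists, and Aziz et al.~\cite{ABB21} compute one by lowering cutoff scores.
Weak and strong stability coincide when there are no transfers, so this special case of Theorem~\ref{thm:sparse} is theirs.
Our hospital-proposing algorithm adds reserved positions to their procedure.
The contrast between our two algorithms parallels that between upper and lower weak monotonicity in Che et al.~\cite{CKK19}.

Bir\'o et al.~\cite{BFIM10} solved the case of laminar regions in which the hospitals of a region follow a common list, and related it to Fleiner's matroid kernels \cite{Fle01}.
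For overlapping regions with common lists, Cs\'aji \cite{Csa25} restored stability by small changes of quotas, rounding a solution of Scarf's lemma in the manner of Nguyen and Vohra \cite{NV18}.
Theorems~\ref{thm:near} and~\ref{thm:laminar} use these two methods.
What we add there is that, for strong stability, common lists can be replaced by the absence of cyclic regions, and that for types this condition is necessary.

Abeledo and Isaak \cite{AI91} characterized the acceptability graphs that guarantee a stable matching in the roommates problem.
Meeks and Rastegari \cite{MR20} used types of agents to obtain algorithms for other hard stable matching problems.

\section{Preliminaries}

\subsection{Definitions for Strong Stability}

An instance $I=(R,H,\succ,\mathcal E,c)$ of \textsc{HRRC} has a set $R$ of residents and a set $H$ of hospitals.
Each agent $a$ strictly orders its acceptable partners by $\succ_a$, and acceptability is mutual.
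Each \emph{region} $E\in\mathcal E$ is a nonempty subset of $H$ and has a nonnegative integer \emph{cap} $c(E)$.
We treat capacities as caps: every singleton $\{h\}$ is a region, and its cap is the capacity of $h$.
The regions are \emph{disjoint} if those of size at least two are pairwise disjoint.
They are \emph{laminar} if any two are disjoint or nested.
We write lists from best to worst, and $h[x]$ indicates that $h$ has capacity $x$.

A \emph{matching} $M$ is a set of acceptable pairs containing each resident at most once.
We write $M(r)$ for the hospital of $r$, and $M(h)$ and $M(E)$ for the residents assigned to $h$ and to the hospitals of $E$.
The matching is \emph{feasible} if $|M(E)|\le c(E)$ for every region $E$.
A region or hospital is \emph{full} if equality holds for it.
A resident $r$ \emph{desires} an acceptable hospital $h$ if $r$ is unassigned or $h\succ_r M(r)$.
We then also call the pair $(r,h)$ desired.

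\begin{definition}
A desired pair $(r,h)$ is a \emph{strong blocking pair} if $h$ prefers $r$ to a member of $M(h)$, or if moving $r$ to $h$ gives a feasible matching.
A feasible matching without strong blocking pairs is \emph{strongly stable}.
An instance is \emph{solvable} if it has such a matching.
\end{definition}

This is the definition used in \cite{HM21}, with capacities absorbed into feasibility.
We always use it in the following equivalent form.
A feasible matching $M$ is strongly stable if and only if every desired pair $(r,h)$ satisfies both of these conditions:
\begin{description}
\item[(F)] $h$ prefers every member of $M(h)$ to $r$.
\item[(N)] Some full region $E$ contains $h$ and has $r\notin M(E)$.
\end{description}

\subsection{Schemes and Preference Digraphs}

A \emph{scheme} is a tuple $S=(R,H,\succ,\mathcal E)$ as above.
Notions defined for schemes apply to instances by ignoring the caps.

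\begin{definition}
An instance $I$ is \emph{of type $S$} if there is a map $\pi$ from its residents and hospitals to those of $S$ such that
\begin{enumerate}
\item[(i)] acceptable pairs are mapped to acceptable pairs;
\item[(ii)] if $x\succ_a y$, then $\pi(x)=\pi(y)$ or $\pi(x)\succ_{\pi(a)}\pi(y)$;
\item[(iii)] every region of $I$ is mapped injectively into a region of $S$.
\end{enumerate}
We call $\pi(a)$ the type of the agent $a$.
\end{definition}

Injectivity in (iii) cannot be dropped, since otherwise $G_2$ would be of type $S$ whenever $S$ has an acceptable pair.
In \textsc{Strong-$S$-HRRC} and \textsc{Strong-$S$-HRRCDR}, the scheme $S$ is fixed and $\pi$ is part of the input.

The \emph{preference digraph} $D$ of a scheme has the acceptable pairs as vertices.
It has an arc $(r,h)\to(r,h')$ whenever $h\succ_r h'$, and an arc $(r,h)\to(r',h)$ whenever $r\succ_h r'$.
By a \emph{component} we mean a strongly connected component of $D$.
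An arc $(r,h)\to(r,h')$ is a \emph{transfer} if some region contains both $h$ and $h'$.
In this case $h$ is \emph{upper} and $h'$ is \emph{lower}.
If both ends of the transfer lie in a component $K$, then $h$ is \emph{upper in $K$} and $h'$ is \emph{lower in $K$}.
A hospital may be both upper and lower.
For a region $E$, let $D[E]$ be the subgraph induced by the pairs whose hospital is in $E$.

\begin{definition}
A scheme is \emph{sparse} if every component $K$ satisfies at least one of the following:
no region contains two hospitals that are upper in $K$;
no region contains two hospitals that are lower in $K$.
A region $E$ is \emph{cyclic} if $D[E]$ has a directed cycle.
\end{definition}

Both properties can be tested in polynomial time directly from the definitions.

\begin{lemma}\label{lem:cycle}
If $E$ is cyclic, then for some $k\ge2$ there are distinct hospitals $h_1,\dots,h_k\in E$ and distinct residents $r_1,\dots,r_k$ with
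$h_{i+1}\succ_{r_i}h_i$ and $r_i\succ_{h_i}r_{i-1}$ for all $i$ modulo $k$.
In particular, a scheme with a cyclic region is not sparse.
\end{lemma}
\begin{proof}
Take a shortest directed cycle in $D[E]$.
It has no chord.
Its length is at least four, because pairwise adjacent vertices have a common agent, whose list orders them linearly.
Any two pairs with a common agent are adjacent, so only consecutive vertices of the cycle share an agent.
Hence the arcs come alternately from lists of residents and of hospitals, and these agents are distinct.
This is the stated form.
The arcs $(r_i,h_{i+1})\to(r_i,h_i)$ are transfers inside one component, so $h_1$ and $h_2$ are both upper and lower in it.
\end{proof}

\begin{lemma}\label{lem:inherit}
Let $I$ be of type $S$.
If $S$ is sparse, so is $I$.
If $S$ has no cyclic region, neither has $I$.
\end{lemma}
\begin{proof}
The map $\pi$ sends each arc to an arc or to a single vertex, so it sends a component $K$ of $I$ into a component $K'$ of $S$.
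By (iii), it sends transfers to transfers.
Thus two hospitals of a region that are upper (lower) in $K$ are sent to two distinct hospitals of a region that are upper (lower) in $K'$.
This proves the first claim.
A cycle in $D[E]$ contains a transfer.
Its image is therefore a closed walk of positive length, and the hospitals of this walk lie in one region of $S$.
This proves the second claim.
\end{proof}

\subsection{Known Results}

We use the following three results.

\begin{fact}[Scarf \cite{Sca67}; see {\cite[Lemma 2.7]{Csa25}}]\label{fact:scarf}
Let $Q$ be a nonnegative matrix without zero columns, and let $b\ge0$.
Suppose that each row linearly orders the columns in which it is positive.
Then there is $x\ge0$ with $Qx\le b$ such that every column $e$ is \emph{dominated} in some row $i$.
This means that $Q_{ie}>0$, that $(Qx)_i=b_i$, and that every column $e'\ne e$ with $Q_{ie'}x_{e'}>0$ precedes $e$ in row $i$.
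\end{fact}

\begin{fact}[Fleiner \cite{Fle01}]\label{fact:kernel}
Let two matroids on the same finite set be given, each with a linear order of this set.
There is a common independent set $M$ such that every $e\notin M$ is spanned, in one of the matroids, by the elements of $M$ that precede $e$ in the order of that matroid.
Given independence tests, $M$ can be found in polynomial time.
\end{fact}

\textsc{PPN-3-SAT} is the satisfiability problem for formulas whose clauses have two or three literals and in which each variable has exactly two positive occurrences and one negative occurrence.

\begin{fact}[\cite{HM21}]\label{fact:sat}
\textsc{PPN-3-SAT} is NP-complete.
\end{fact}

\section{\textsc{HRRC} with Overlapping Regions}

In this section the regions are arbitrary.
We give the positive results first, and then show that every type that is not sparse is intractable.

\subsection{Polynomial-time Algorithm for Sparse Instances}

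We give one algorithm for each of the two alternatives in the definition of sparseness, and then apply them component by component.

\begin{lemma}\label{lem:lower}
If no region contains two lower hospitals, then a strongly stable matching exists and can be found in polynomial time.
\end{lemma}
\begin{proof}
Let $\Lambda$ be the set of lower hospitals.
The idea is that the other hospitals take positions on a first-come basis, while a lower hospital may use only what they leave.
For the current matching $M$, define
\[
\mathrm{room}(h)=\min_{E\ni h}\Bigl(c(E)-\bigl|M\bigl(E\setminus(\Lambda\cup\{h\})\bigr)\bigr|\Bigr).
\]
Start with $M=\emptyset$.
While some unassigned resident $r$ has not proposed to all acceptable hospitals, perform the following round.
\begin{enumerate}
\item $r$ proposes to the best hospital $h$ not yet tried, and is assigned to $h$.
\item If $|M(h)|>\mathrm{room}(h)$, then $h$ rejects its worst assignee.
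\item Each $g\in\Lambda$ rejects its worst assignees until $|M(g)|\le\mathrm{room}(g)$.
\end{enumerate}
There is at most one round for each acceptable pair.

Step~2 maintains $|M(E\setminus\Lambda)|\le c(E)$ for every region $E$.
Hence all rooms are nonnegative after Step~2, and after Step~3 every hospital $g$ has $|M(g)|\le\mathrm{room}(g)$.
A region contains at most one member of $\Lambda$, so $M$ is then feasible.

The number of assignees of a hospital outside $\Lambda$ never decreases from one round to the next, so rooms never increase.
A hospital rejects only when it exceeds its room.
Therefore, once $h$ has rejected someone, $|M(h)|=\mathrm{room}(h)$ at the end of every round.
From then on, a new proposer stays at $h$ only by replacing a worse assignee.
So $h$ always prefers its assignees to all residents it has rejected.

Let $r$ desire $h$ at the end.
Then $h$ has rejected $r$, and (F) holds.
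Let $E$ attain the minimum in $\mathrm{room}(h)$.
Since $|M(h)|=\mathrm{room}(h)$ and $M$ is feasible, $E$ is full and no lower hospital of $E$ other than $h$ has an assignee.
If $r$ were assigned in $E$, then $(r,h)\to(r,M(r))$ would be a transfer, and $M(r)$ would be such a lower hospital.
Hence (N) holds.
\end{proof}

\begin{lemma}\label{lem:upper}
If no region contains two upper hospitals, then a strongly stable matching exists and can be found in polynomial time.
\end{lemma}
\begin{proof}
Here an upper hospital reserves as many positions as it could ever fill, for as long as someone desires it.
Let $q^*(h)=\min_{E\ni h}c(E)$.
For the current matching $M$, let $\ell(h)=q^*(h)$ if $h$ is upper and desired by some resident, and let $\ell(h)=|M(h)|$ otherwise.
Put $\ell(E)=\sum_{h\in E}\ell(h)$.
Call a hospital $h$ \emph{open} if some resident desires it and
\begin{itemize}
\item $h$ is upper and $|M(h)|<q^*(h)$, or
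\item $h$ is not upper and $\ell(E)<c(E)$ for all $E\ni h$.
\end{itemize}
Start with $M=\emptyset$.
While there is an open hospital $h$, move to $h$ the resident it likes best among those who desire it.

Each move strictly shrinks the set of desired pairs.
So there is at most one move for each acceptable pair, and the choice of the resident maintains (F) for all desired pairs.
The inequalities $|M(h)|\le\ell(h)$ are also maintained.
Initially $\ell(E)\le c(E)$ for all $E$, since $E$ has at most one upper hospital.
The value $\ell(h)$ increases only when $h$ is not upper and receives a resident, and openness then leaves space for this increase.
Hence $\ell(E)\le c(E)$ throughout, and $M$ is feasible.

At the end, every desired upper hospital has $q^*(h)$ assignees, so $\ell(h)=|M(h)|$ for all $h$.
Let $r$ desire $h$.
If $h$ is upper, take $E\ni h$ with $c(E)=q^*(h)$.
This region is full and $M(E)=M(h)$, so $r\notin M(E)$.
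If $h$ is not upper, then some $E\ni h$ is full because $h$ is not open.
Again $r\notin M(E)$, as otherwise $h$ would be upper.
Thus (N) holds.
\end{proof}

\begin{theorem}\label{thm:sparse}
Every sparse instance, and hence every instance of a sparse type, has a strongly stable matching.
One can be found in polynomial time.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:inherit} it suffices to consider a sparse instance.
Number its components $K_1,\dots,K_p$ so that no arc leads to an earlier component.
We construct $M_j\subseteq K_j$ for $j=1,\dots,p$, and write $M_{<j}=\bigcup_{i<j}M_i$.
Let $I_j$ be the instance that keeps only those pairs of $K_j$ whose resident is unassigned in $M_{<j}$, and has caps $c(E)-|M_{<j}(E)|$.
Every transfer of $I_j$ lies inside $K_j$.
So Lemma~\ref{lem:lower} or Lemma~\ref{lem:upper} gives a strongly stable matching $M_j$ of $I_j$.
The union $M=\bigcup_jM_j$ is a feasible matching.

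Let $(r,h)\in K_j$ be desired in $M$.
Then $r$ is unassigned in $M_{<j}$, since otherwise $(r,h)\to(r,M(r))$ would lead to an earlier component.
Hence $(r,h)$ is a pair of $I_j$ and is desired in $M_j$.
By (N) in $I_j$, some region $E\ni h$ is full in $M_{<j}\cup M_j$ and does not hold $r$.
No later stage assigns anyone to $E$, so (N) holds in $M$, and $M(h)=M_{<j}(h)\cup M_j(h)$.
The hospital $h$ prefers the members of $M_j(h)$ to $r$ by (F) in $I_j$.
It prefers those of $M_{<j}(h)$ to $r$ because no arc leads to an earlier component.
Thus (F) holds in $M$.
\end{proof}

Theorem~\ref{thm:sparse} contains the four existence results of \cite{HM21}.
If the residents' lists or the regions have size at most one, there is no transfer.
If the hospitals' lists have length at most one, every component is a single vertex.
Finally, suppose that the regions are disjoint and of size at most two, and that the two hospitals of a region have at most one common applicant.
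Then each region has at most one upper hospital, whatever the lengths of the lists.

\subsection{Small Changes of Caps without Cyclic Regions}

If $E$ is not cyclic, then $D[E]$ has a topological order, in which every arc goes from an earlier pair to a later one.
Such an order can play the role of a common preference list of the region.

\begin{lemma}\label{lem:dom}
Let $M$ be feasible, and let $(r,h)$ be desired.
Suppose that a region $E\ni h$ is full and that all pairs of $M$ in $D[E]$ precede $(r,h)$ in a topological order of $D[E]$.
Then $(r,h)$ satisfies (F) and (N).
\end{lemma}
\begin{proof}
No arc leads from $(r,h)$ to a pair of $M$ in $D[E]$.
So $h$ has no assignee worse than $r$, and $r$ is not assigned in $E$.
\end{proof}

\begin{theorem}\label{thm:near}
Let $I$ have no cyclic region, as is the case if $I$ is of a type without cyclic regions.
Then there are caps $c'$ with $|c'(E)-c(E)|\le|E|-1$ for all $E$ under which $I$ is solvable.
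In particular, the capacities of hospitals are unchanged.
\end{theorem}
\begin{proof}
Apply Fact~\ref{fact:scarf} to the incidence matrix that has a column for each acceptable pair and a row for each resident and each region.
The row of a resident has bound $1$ and follows the resident's list.
The row of a region $E$ has bound $c(E)$ and follows a topological order of $D[E]$.
Let $x$ be the resulting vector, and let $x(a)$ and $x(E)$ be its sums over the pairs at an agent $a$ and at a region $E$.

The incidence matrix of a bipartite graph is totally unimodular.
So there is a set $M$ of pairs in the support of $x$ that contains $\lfloor x(a)\rfloor$ or $\lceil x(a)\rceil$ pairs at every agent $a$.
It is a matching, and $|M(E)|$ differs from $x(E)$ by less than $|E|$.
Put $c'(E)=|M(E)|$ if $x(E)=c(E)$, and $c'(E)=\max\{c(E),|M(E)|\}$ otherwise.
Then $|c'(E)-c(E)|\le|E|-1$, and $M$ is feasible for $c'$.

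A desired pair $(r,h)$ is not dominated in the row of $r$, for then $M$ would assign $r$ to $h$ or to a better hospital.
Hence it is dominated in the row of a region $E\ni h$.
This region is full under $c'$, and Lemma~\ref{lem:dom} applies.
\end{proof}

We do not claim that $c'$ can be computed in polynomial time.

\subsection{Unsolvable Instances of Non-sparse Types}

We first construct one unsolvable instance $J$, and then adapt it to every type that is not sparse.
The instance has two symmetric sides $i=1,2$ and is shown in Figure~\ref{fig:J}, where $i'=3-i$.
Only the residents $t_{i,j}$ and $u_{i,k}$ list two hospitals of a common region.
So the two hospitals of a region have at most one common applicant, and no region is cyclic.
The regions on the $a$- and $b$-hospitals satisfy the hypothesis of Lemma~\ref{lem:lower}, and those on the $f$- and $d$-hospitals satisfy that of Lemma~\ref{lem:upper}.

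\begin{figure}[htb]
\centering
\begin{tabular}[t]{rlll}
$t_{i,j}$: & $a_{i,j}$ & $b_{i,j}$ & \\
$u_{i,k}$: & $f_{i,k}$ & $d_{i,k}$ & \\
$v_{i,j}$: & $b_{i,j}$ & $f_{i',j}$ & \\
$z_i$:     & $b_{i,2}$ & $a_{i,1}$ & $f_{i,3}$\\
$s_{i,1}$: & $d_{i,1}$ & $a_{i,1}$ & \\
$s_{i,2}$: & $d_{i,2}$ & $a_{i,2}$ & \\
$s_{i,3}$: & $d_{i,3}$ & $a_{i,2}$ &
\end{tabular}
\hspace{1cm}
\begin{tabular}[t]{rlll}
$a_{i,1}[2]$: & $s_{i,1}$ & $z_i$ & $t_{i,1}$\\
$a_{i,2}[2]$: & $s_{i,2}$ & $s_{i,3}$ & $t_{i,2}$\\
$b_{i,1}[2]$: & $t_{i,1}$ & $v_{i,1}$ & \\
$b_{i,2}[2]$: & $t_{i,2}$ & $v_{i,2}$ & $z_i$\\
$f_{i,j}[2]$: & $v_{i',j}$ & $u_{i,j}$ & \\
$f_{i,3}[2]$: & $z_i$ & $u_{i,3}$ & \\
$d_{i,k}[2]$: & $u_{i,k}$ & $s_{i,k}$ &
\end{tabular}

\medskip
\begin{tabular}{ll}
$c(\{a_{i,j},b_{i,j}\})=3$, & $c(\{a_{1,j},a_{2,j^*}\})=3$,\\
$c(\{f_{i,k},d_{i,k}\})=2$, & $c(\{d_{1,k},d_{2,k^*}\})=1$.
\end{tabular}
\caption{The instance $J$. The indices range over all $i,j,j^*\in\{1,2\}$ and $k,k^*\in\{1,2,3\}$.}
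\label{fig:J}
\end{figure}

Intuitively, the two sides compete twice, at the $a$-hospitals and at the $d$-hospitals.
The side that loses at the $d$-hospitals sends residents to its own $a$-hospitals and wins there.
This displaces residents to the $f$-hospitals of the other side, which then loses at the $d$-hospitals instead.

\begin{lemma}\label{lem:J}
The instance $J$ is not solvable.
\end{lemma}
\begin{proof}
Suppose that $M$ is strongly stable.
Say that $r$ \emph{reaches} $h$ if $r$ is assigned to $h$ or desires $h$.
A resident always reaches its first choice, and reaches a later hospital exactly when it desires the preceding one.
The \emph{visitors} of $a_{i,j}$ are the first two residents in its list, and the \emph{visitor} of $f_{i,k}$ is the first resident in its list.
We begin with the $f$- and $d$-hospitals.

\begin{description}
\item[(a)] \emph{$d_{i,k}$ holds only $s_{i,k}$ or is empty.
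It is nonempty if and only if the visitor of $f_{i,k}$ does not reach $f_{i,k}$ and all $d$-hospitals of side $i'$ are empty.}
\end{description}
We omit the indices $i,k$.
Suppose that $u$ desires $f$.
Then $f$ holds at most one resident, so by (N) the region $\{f,d\}$ is full and $u$ is unassigned.
But then $s$ is at $d$, and $(u,d)$ violates (F).
Hence $u$ is at $f$.
If the visitor reaches $f$, it is assigned there by (F), and the cap of $\{f,d\}$ leaves $d$ empty.
A nonempty $d$-hospital on side $i'$ also leaves $d$ empty.
If neither happens and $d$ is empty, then no region containing $d$ is full, and $(s,d)$ violates (N).
This proves (a).

Next fix $i,j$, and write $a,b,t,v$ for $a_{i,j},b_{i,j},t_{i,j},v_{i,j}$.
\begin{description}
\item[(b)] \emph{If $a$ is empty, nobody desires it.}
All capacities are $2$ and the other regions containing $a$ have cap $3$, so no region containing $a$ is full.

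\item[(c)] \emph{If no visitor reaches $a$, then $a$ is not full and nobody desires $b$.}
By (b), $M(a)=\{t\}$.
If another resident desired $b$, then $b$ would hold at most one resident and $\{a,b\}$ at most two, contrary to (N).

\item[(d)] \emph{$v$ desires $b$ if and only if $a$ holds both visitors.}
If $a$ holds both, then $t$ reaches $b$ and $b$ holds at most one resident, who cannot be $v$ by (F).
If $v$ desires $b$, then $M(b)\subseteq\{t\}$ by (F), so $\{a,b\}$ is full by (N).
Thus $t$ is at $b$ and both visitors are at $a$.

\item[(e)] \emph{If both visitors reach $a$ and no $a$-hospital of side $i'$ is full, then $a$ holds both visitors.}
Otherwise a visitor desires $a$.
By (F), $t$ also desires $a$, and $a$ holds at most one resident.
The only region containing $a$ that can be full is then $\{a,b\}$.
By (N) it is full and $t$ is unassigned.
So $b$ is nonempty, and $(t,b)$ violates (F).

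\item[(f)] \emph{If a visitor reaches $a_{i,2}$, then $z_i$ reaches $a_{i,1}$.}
Let $j=2$ and suppose that $z_i$ is at $b$.
By (F), $v$ is at $b$, then $t$ is at $a$, and then the visitor is at $a$.
This exceeds the cap of $\{a,b\}$.
\end{description}

The caps on the $d$-hospitals force all those of one side to be empty.
By symmetry, let it be side $1$.
Then $s_{1,1},s_{1,2},s_{1,3}$ reach their second choices, and by (f) both $a_{1,1}$ and $a_{1,2}$ are reached by both of their visitors.
We consider two cases.

\begin{description}
\item[Some $a$-hospital of side $2$ is full.]
Then neither $a$-hospital of side $1$ is full.
By (d), $v_{1,j}$ does not reach $f_{2,j}$ for $j=1,2$.
By (a), $s_{2,1}$ and $s_{2,2}$ are at their first choices.
If $z_2$ desired $a_{2,1}$, this hospital would be empty by (F), contrary to (b).
So $z_2$ does not reach $f_{2,3}$, and by (a), $s_{2,3}$ is at its first choice.
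Thus no visitor reaches $a_{2,2}$.
By (c), $z_2$ is at $b_{2,2}$, so no visitor reaches $a_{2,1}$ either.
By (c), neither $a$-hospital of side $2$ is full, a contradiction.

\item[No $a$-hospital of side $2$ is full.]
By (e) and (d), $v_{1,j}$ reaches $f_{2,j}$ for $j=1,2$.
By (a), $d_{2,1}$ and $d_{2,2}$ are empty.
So $s_{2,1}$ reaches $a_{2,1}$ and $s_{2,2}$ reaches $a_{2,2}$, and by (f), $z_2$ reaches $a_{2,1}$.
This hospital holds at most one resident and prefers $s_{2,1}$ to $z_2$.
By (F), $z_2$ is not assigned there, and hence reaches $f_{2,3}$.
By (a), $d_{2,3}$ is empty as well.
By (d), $v_{2,1}$ does not reach $f_{1,1}$.
Now (a) shows that $d_{1,1}$ is nonempty, a contradiction. \qedhere
\end{description}
\end{proof}

To adapt $J$ to a given type, we replace residents by chains.
Suppose that the list of $r$ is a concatenation $L_1L_2$ and that no region meets both $L_1$ and $L_2$.
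To \emph{split} $r$ at this place is to replace $r$ by two residents and to add a hospital $w$ that lies only in the region $\{w\}$:
\[
r_1\colon L_1\ w,\qquad r_2\colon w\ L_2,\qquad w[1]\colon r_1\ r_2 .
\]
In the lists of the hospitals of $L_i$, the resident $r_i$ takes the place of $r$.

\begin{lemma}\label{lem:split}
Splitting does not change whether an instance is solvable.
\end{lemma}
\begin{proof}
To a matching $M$ of the old instance we associate a matching $M'$ of the new one.
If $r$ is assigned in $L_1$, then $r_1$ takes this position and $r_2$ goes to $w$.
Otherwise $r_1$ goes to $w$, and $r_2$ takes the position of $r$, if any.
Every strongly stable matching of the new instance has this form.
Indeed, by (F) and (N), $w$ holds $r_1$ if $r_1$ is not assigned in $L_1$, and holds $r_2$ otherwise.

Each old hospital has corresponding assignees in $M$ and $M'$, so $M$ is feasible if and only if $M'$ is.
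For $h\in L_i$, the resident $r$ desires $h$ in $M$ if and only if $r_i$ does in $M'$.
A region containing $h$ holds $r$ if and only if it holds $r_i$, because it avoids $w$ and the other part of the list.
The only pair at $w$ that can be desired is $(r_2,w)$, and then $w$ is full with $r_1$.
So (F) and (N) hold throughout $M$ if and only if they hold throughout $M'$.
\end{proof}

Let $K$ be a component of a scheme $S$.
A \emph{$K$-labelling} of an instance $I$ has two parts.
The first is a map $\pi$ from the hospitals of $I$ to those of $S$ that sends each region injectively into a region.
The second assigns to each acceptable pair $(r,h)$ a label $\lambda(r,h)\in K$ whose hospital is $\pi(h)$.
We require the following.
\begin{enumerate}
\item[(L1)] If $r\succ_h r'$, then $\lambda(r,h)=\lambda(r',h)$ or $\lambda(r,h)\to\lambda(r',h)$.
\item[(L2)] If $h'$ directly follows $h$ in the list of $r$ and $r$ cannot be split between them, then the two labels have the same resident, and $\lambda(r,h)=\lambda(r,h')$ or $\lambda(r,h)\to\lambda(r,h')$.
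\end{enumerate}

\begin{lemma}\label{lem:embed}
From an instance $I$ with a $K$-labelling, one can construct in polynomial time an instance $I'$ of type $S$ that is solvable if and only if $I$ is.
All acceptable pairs of $I'$ are mapped into $K$, and $I'$ has the same regions of size at least two as $I$.
\end{lemma}
\begin{proof}
Consider each place, between consecutive hospitals $h$ and $h'$, at which a resident $r$ of $I$ can be split.
There is a directed path in $K$ from $\lambda(r,h)$ to $\lambda(r,h')$.
Repeating vertices where necessary, write it as
\[
(\rho_0,\eta_0),\ (\rho_0,\eta_1),\ (\rho_1,\eta_1),\ \dots,\ (\rho_m,\eta_m),\ (\rho_m,\eta_{m+1}),
\]
where each entry equals the next or has an arc to it.
Split $m$ times at this place.
This inserts hospitals $w_1,\dots,w_m$ and produces residents $r_0,\dots,r_m$, where $w_l$ prefers $r_{l-1}$ to $r_l$.
With $w_0=h$ and $w_{m+1}=h'$, the resident $r_l$ ranks $w_l$ directly above $w_{l+1}$.
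Give $w_l$ the type $\eta_l$, and label $(r_l,w_l)$ and $(r_l,w_{l+1})$ by $(\rho_l,\eta_l)$ and $(\rho_l,\eta_{l+1})$.

When all places have been treated, (L2) shows that the labels in the list of any resident have the same resident of $S$, which we take as its type.
By (L1), (L2) and the choice of the paths, consecutive labels in any list are equal or joined by a forward arc.
So $I'$ is of type $S$, and Lemma~\ref{lem:split} completes the proof.
\end{proof}

\begin{theorem}\label{thm:no}
If $S$ is not sparse, then some instance of type $S$ with regions of size at most two is not solvable.
It can be chosen so that all its acceptable pairs are mapped into one component that contains a transfer.
\end{theorem}
\begin{proof}
For some component $K$, one region contains distinct hospitals $A_1,A_2$ that are upper in $K$, and one region contains distinct hospitals $D_1,D_2$ that are lower in $K$.
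Choose transfers $(T_i,A_i)\to(T_i,B_i)$ and $(U_i,F_i)\to(U_i,D_i)$ inside $K$ for $i=1,2$.
In $J$, map $a_{i,j},b_{i,j},f_{i,k},d_{i,k}$ to $A_i,B_i,F_i,D_i$, respectively.
Label all pairs at these hospitals by $(T_i,A_i)$, $(T_i,B_i)$, $(U_i,F_i)$, $(U_i,D_i)$, respectively.
Each region of $J$ is mapped injectively into a region of $S$, and (L1) holds with equality.
Only the residents $t_{i,j}$ and $u_{i,k}$ have a place where they cannot be split, and their labels follow the chosen transfers.
So this is a $K$-labelling, and Lemmas~\ref{lem:J} and~\ref{lem:embed} apply.
\end{proof}

Call a class of instances \emph{closed under copying} if, whenever it contains an instance with scheme $S$, it contains all instances of type $S$.
Lemma~\ref{lem:inherit} and Theorems~\ref{thm:sparse} and~\ref{thm:no} give the following.

\begin{corollary}\label{cor:max}
The sparse instances form the unique largest class of solvable instances that is closed under copying.
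\end{corollary}

\subsection{NP-completeness of \textsc{Strong-$S$-HRRC}}

The next lemma turns an unsolvable instance into a hardness proof.
Its variable gadget, and the idea of attaching an unsolvable instance to each clause, are adapted from \cite{HM21}.

\begin{lemma}\label{lem:hard}
Let $G$ be an unsolvable instance of type $S$ whose acceptable pairs are all mapped into a component $K$ that contains a transfer.
Then \textsc{Strong-$S$-HRRC} is NP-complete.
If the regions of $G$ have size at most two, or are disjoint, then this holds under the same restriction.
\end{lemma}
\begin{proof}
Conditions (F) and (N) can be checked in polynomial time, so the problem is in NP.
An instance without residents is solvable.
By deleting residents, we may therefore assume that $G$ has a resident $z$ such that $G-z$ is solvable.

We reduce from \textsc{PPN-3-SAT} (Fact~\ref{fact:sat}).
For each variable $x$, create residents $y_{x,1},y_{x,2}$ for its positive occurrences, a resident $y_{x,3}$ for its negative occurrence, and a resident $e_x$.
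Create two hospitals and a region as follows:
\[
p_x[2]\colon y_{x,1}\ y_{x,2},\qquad n_x[2]\colon e_x\ y_{x,3},\qquad c(\{p_x,n_x\})=2 .
\]
For each clause $C$, create a copy $G_C$ of $G$, in which $z_C$ is the copy of $z$.
Create also a hospital $h_C$ of capacity $|C|$, which lists the residents of the occurrences in $C$ in any order, followed by $z_C$.
The resident $e_x$ lists only $n_x$.
Each $y_{x,k}$ lists first its hospital $p_x$ or $n_x$, and then the hospital of its clause.
Finally, put $h_C$ at the top of the list of $z_C$.
Call this instance $I$.

Suppose that the formula has a satisfying assignment.
Give $p_x$ both of its applicants if $x$ is true, and give $n_x$ both of its applicants otherwise.
Assign the residents of the false occurrences to their clause hospitals.
Each $h_C$ still has a vacant position, which we give to $z_C$.
On $G_C-z_C$, use a strongly stable matching.
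Outside the copies of $G-z$, a desired pair has an empty hospital $p_x$ or $n_x$, and the region $\{p_x,n_x\}$ is full and does not hold the resident.
So the matching is strongly stable.

Conversely, let $M$ be strongly stable in $I$.
Each $z_C$ is at $h_C$, since otherwise $M$ would induce a strongly stable matching of $G_C$.
So the resident of some occurrence in $C$ is not at $h_C$, and by (F) it is at its first choice.
If $y_{x,3}$ is at $n_x$, then so is $e_x$ by (F), and $p_x$ is empty.
Hence setting $x$ to false exactly when $y_{x,3}$ is at $n_x$ satisfies every clause.

It remains to obtain an instance of type $S$.
Let $(T,A)\to(T,B)$ be a transfer in $K$.
Map $p_x$ to $A$ and label its pairs by $(T,A)$.
Map $n_x$ and $h_C$ to $B$ and label their pairs by $(T,B)$.
On each $G_C$, use the types of $G$.
Every $y_{x,k}$ and every $z_C$ can be split after its first choice, so this is a $K$-labelling.
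Now apply Lemma~\ref{lem:embed}.
The regions of size at least two are the sets $\{p_x,n_x\}$ and those of the copies of $G$, which gives the last claim.
\end{proof}

Theorem~\ref{thm:no} and Lemma~\ref{lem:hard} yield the main negative result of this section.

\begin{theorem}\label{thm:npc}
For every scheme $S$ that is not sparse, \textsc{Strong-$S$-HRRC} is NP-complete, even if all regions have size at most two.
\end{theorem}

\section{\textsc{HRRC} with Disjoint or Laminar Regions}

The instance $J$ depends on regions that cross.
We now show that without crossings the boundary moves from sparseness to the absence of cyclic regions.

\subsection{Polynomial-time Algorithm without Cyclic Regions}

\begin{theorem}\label{thm:laminar}
Let $I$ have laminar regions.
If $I$ has no cyclic region, as is the case if $I$ is of a type without cyclic regions, then a strongly stable matching exists and can be found in polynomial time.
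\end{theorem}
\begin{proof}
We define two ordered matroids on the acceptable pairs.
The independent sets of the first are the matchings, and its order is any order consistent with the residents' lists.
The second is the laminar matroid whose independent sets have at most $c(E)$ pairs in $D[E]$ for every region $E$.
The maximal regions partition $H$, and we order the second matroid by concatenating topological orders of $D[E]$ for the maximal regions $E$.
This induces a topological order of $D[E]$ for every region $E$.

Let $M$ be given by Fact~\ref{fact:kernel}.
It is a feasible matching.
A desired pair $(r,h)$ is not spanned by earlier pairs of $M$ in the first matroid, so it is spanned by earlier pairs in the second.
This means that for some region $E\ni h$, there are $c(E)$ pairs of $M$ in $D[E]$ that precede $(r,h)$.
By feasibility, these are all the pairs of $M$ in $D[E]$, and Lemma~\ref{lem:dom} applies.
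\end{proof}

\subsection{Unsolvable Instances from Cyclic Regions}

For $k\ge2$ and $N\ge1$, let $G_{k,N}$ be the following scheme, with indices modulo $k$.
It has hospitals $h_1,\dots,h_k$, and its only region of size at least two is $E^*=\{h_1,\dots,h_k\}$.
It has $n=kN$ residents, divided into groups $R_1,\dots,R_k$ of size $N$.
Each member of $R_i$ lists $h_{i+1}$ and then $h_i$.
The hospital $h_i$ lists the members of $R_i$ and then those of $R_{i-1}$.
The instance $G_2$ is $G_{2,1}$ with all caps equal to $1$.

\begin{lemma}\label{lem:G}
If all capacities exceed $n$ and $1\le c(E^*)\le n-1$, then $G_{k,N}$ is not solvable.
\end{lemma}
\begin{proof}
Suppose that $M$ is strongly stable.
Only $E^*$ can be full.
By (N), $M$ is nonempty and no assigned resident desires a hospital.
So some member of some $R_{i-1}$ is at $h_i$.
By (F), no member of $R_i$ is unassigned, and hence all of them are at $h_{i+1}$.
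Repeating this argument around the cycle shows that all $n$ residents are assigned, which exceeds $c(E^*)$.
\end{proof}

\begin{corollary}\label{cor:laminar}
Let $I$ have laminar regions.
All instances obtained from $I$ by deleting acceptable pairs and changing caps are solvable if and only if $I$ has no cyclic region.
\end{corollary}
\begin{proof}
These operations create no cyclic region, so Theorem~\ref{thm:laminar} gives one direction.
If $E$ is cyclic, keep only the $2k$ pairs given by Lemma~\ref{lem:cycle}.
Give $E$ the cap $1$ and every other region a cap larger than $k$.
Apart from agents with empty lists and regions that are never full, the result is $G_{k,1}$ with caps as in Lemma~\ref{lem:G}.
\end{proof}

Every instance with $n$ residents becomes solvable after changing caps by at most $\lfloor n/2\rfloor$.
Indeed, move the cap of each region of size at least two to $0$ or to at least $n$, and take a stable matching of the \textsc{HR} instance formed by the hospitals outside the regions of cap $0$.
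With a cyclic region, this trivial bound cannot be improved.

\begin{theorem}\label{thm:far}
Let $S$ have a cyclic region.
For infinitely many $n$, there is an instance of type $S$ with $n$ residents and one region of size at least two that remains unsolvable whenever every cap is changed by less than $\lfloor n/2\rfloor$.
\end{theorem}
\begin{proof}
Take $h_1,\dots,h_k$ and $r_1,\dots,r_k$ from Lemma~\ref{lem:cycle}.
Mapping the members of $R_i$ to $r_i$ shows that $G_{k,N}$, with any caps, is of type $S$.
Give each hospital the capacity $2n$, and let $c(E^*)=\lfloor n/2\rfloor$.
After any change of the stated size, Lemma~\ref{lem:G} still applies.
\end{proof}

\subsection{NP-completeness of \textsc{Strong-$S$-HRRCDR}}

\begin{theorem}\label{thm:npcdr}
If $S$ has a cyclic region, then \textsc{Strong-$S$-HRRCDR} is NP-complete.
Otherwise, every instance of type $S$ with disjoint regions is solvable.
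\end{theorem}
\begin{proof}
The instance in the proof of Theorem~\ref{thm:far} with $N=1$ is unsolvable and has disjoint regions.
Its acceptable pairs are mapped onto the cycle of Lemma~\ref{lem:cycle}, which lies in one component and contains a transfer.
So Lemma~\ref{lem:hard} gives the first claim.
Disjoint regions are laminar, so Theorem~\ref{thm:laminar} gives the second.
\end{proof}

\end{document}
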